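# The exact exponent of the Pure Greedy Algorithm for products of $d\ge 27$ univariate functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study successive best rank-one approximation in real $L_2([0,1]^d)$. This is the Pure Greedy Algorithm for the dictionary of all normalized products $u_1(x_1)\cdots u_d(x_d)$. For $d\ge 27$ and any $\alpha>\alpha_*=0.182\ldots$ we construct a function of finite nuclear norm and a realization of the algorithm whose error is at least $Cm^{-\alpha}$ for all $m$. Every exponent below $\alpha_*$ is known to be guaranteed for an arbitrary dictionary. Thus, for these $d$, the worst-case exponent of the product dictionary is $\alpha_*$, the same as that of the worst dictionary.

## 1. Introduction

This paper continues the work on lower estimates for the Pure Greedy Algorithm in [T], [LT], [L], [KS]. In those papers the dictionary is built together with the badly approximated element. Here the dictionary is given in advance.

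Let $H$ be a real Hilbert space and let $\mathcal D$ be a set of unit vectors with dense span.

**Pure Greedy Algorithm (PGA).** Put $f_0:=f$. For $m\ge1$ choose $g_m\in\mathcal D$ maximizing $|\langle f_{m-1},g\rangle|$, and put
$$f_m:=f_{m-1}-\langle f_{m-1},g_m\rangle g_m,\qquad G_m(f,\mathcal D):=f-f_m .$$

A sequence of admissible choices of the $g_m$ is called a *realization*. By $|f|_{\mathcal A_1(\mathcal D)}$ we denote the gauge of the closed convex hull of $\pm\mathcal D$.

The inequality
$$\|f-G_m(f,\mathcal D)\|\le C m^{-\alpha}|f|_{\mathcal A_1(\mathcal D)}\tag{1.1}$$
was proved for all dictionaries and all realizations with $\alpha=1/6$ in [DT], and with $\alpha=11/62$ in [KT]. By Sil'nichenko's theorem [S] it holds for every $\alpha<\alpha_*$. Here $\alpha_*:=\gamma/(4+2\gamma)=0.182\ldots$, where $\gamma>1$ solves
$$(1+\gamma)^{1/(2+\gamma)}\Big(1+\frac1{1+\gamma}\Big)=1+\frac1\gamma .$$
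In the other direction, Temlyakov [T], developing an idea of Livshitz, constructed a dictionary with error of order $m^{-1/3}$. The exponent was lowered to $0.27$ in [LT] and to $0.1898$ in [L]. Klusowski and Siegel [KS] reached every $\alpha>\alpha_*$.

These examples do not show whether a dictionary that is actually used can be so bad. We consider the multilinear dictionary
$$\Pi_d:=\{u_1(x_1)\cdots u_d(x_d):\ \|u_i\|_{L_2[0,1]}=1\}\subset L_2([0,1]^d)$$
(see [BT]). For it, $|f|_{\mathcal A_1}$ is the nuclear norm. When $d=2$ the PGA is the Schmidt expansion [Sch], and (1.1) holds with $\alpha=1/2$. For larger $d$ it is the basic form of the Proper Generalized Decomposition (see [LLM], [N]). It is known that a greedy step may then increase the rank [SC].

**Theorem 1.1.** *Let $d\ge27$ and $\alpha>\alpha_*$. There are $f\neq0$ with $|f|_{\mathcal A_1(\Pi_d)}<\infty$, a realization of the PGA, and $C>0$ such that*
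$$\|f-G_m(f,\Pi_d)\|\ge Cm^{-\alpha}|f|_{\mathcal A_1(\Pi_d)},\qquad m=1,2,\dots$$

Consequently, for $d\ge27$ the supremum of the exponents for which (1.1) holds with $\mathcal D=\Pi_d$, for all $f$ and all realizations, equals $\alpha_*$.

The number $\alpha_*$ enters the proof through the sharp form of the construction from [T], which is Propositions 1 and 2 of [KS]. After normalization and a shift of indices it reads as follows.

**Theorem 1.2 ([KS]).** *Let $\beta>\alpha_*$ be sufficiently close to $\alpha_*$. There are $n_0>0$, unit vectors $a_n$, and vectors $x_n=x_{n-1}-c_na_n$ with $c_n=\langle x_{n-1},a_n\rangle>0$, such that*
$$\|x_n\|=(1+n/n_0)^{-\beta},\qquad |\langle x_{n-1},a_k\rangle|<c_n\ \ (k\ne n),\qquad |\langle x_{n-1},x_0\rangle|\le Cc_n .$$

The last inequality holds because $x_0$ is a combination of two further elements of their dictionary.

Our main tool allows three tensor factors to imitate any finite system of vectors with rational inner products. For a tensor $T$ let $\|T\|_\Pi$ be the supremum of $|\langle T,g\rangle|$ over unit products $g$. For a matrix this is the operator norm. From now on $|\cdot|$ denotes the Hilbert norm.

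Let $E$ be a finite-dimensional Euclidean space and let $\mathcal H$ be a tensor product of finitely many Hilbert spaces. Fix finitely many nonzero, pairwise non-parallel vectors in $E$, called *atoms*. They need not be normalized. A *state* is an element $X\in E\otimes\mathcal H$. Its contractions with $a\in E$ and $g\in\mathcal H$ are denoted by $X[a]\in\mathcal H$ and $X(g)\in E$. We say that $a$ *sees* the number $\|X[a]\|_\Pi$.

**Strict step.** Let $a$ be an atom, $g\in\mathcal H$ a unit product, and $0<\delta\le1/2$. The passage
$$X\to X':=X-c|a|^{-2}a\otimes g$$
is a *$\delta$-strict step of value $c>0$* if:

1) $\langle X[a],g\rangle=c$, and $a$ sees at most $c$ in $X$ and in $X'$;

2) every other atom sees at most $(1-\delta)c$ in $X$ and in $X'$;

3) $|X(g')|\le c/\delta$ and $|X'(g')|\le c/\delta$ for all unit products $g'$.

**Theorem 1.3.** *Suppose that all inner products of atoms are rational, and fix $\delta$. There are finite-dimensional spaces $H_1,H_2,H_3$ and a nonzero multiple $\Phi:E\to H_1\otimes H_2\otimes H_3$ of a linear isometry with the following property. For every $\delta$-strict step $X\to X'$, some realization of the PGA for the dictionary of unit products takes $(\Phi\otimes I)X$ exactly to $(\Phi\otimes I)X'$ in finitely many steps.*

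We prove Theorem 1.3 in Section 2. In Section 3 we specify several finite systems of atoms. In Section 4 we combine them into a slowly convergent sequence of strict steps with 24 factors in $\mathcal H$.

## 2. General construction

Let the atoms be $a_1,\dots,a_K$. Orthogonalize them over $\mathbb Q$ and write each positive rational as a sum of rational squares. After enlarging $E$, we may thus assume that $E$ is a coordinate space and that the atoms have rational coordinates.

### 2.1. Matrices

**Lemma 2.1.** *There is a random integer vector $\xi\in E$, taking finitely many values with rational probabilities, such that $\mathbb E\xi\xi^T$ is a positive multiple of the identity and $\mathbb E(\xi\mid\langle\xi,a_k\rangle)\in\mathbb Ra_k$ for every $k$.*

*Proof.* The second property makes each $a_k$ an eigenvector of $\mathbb E\xi\xi^T$. Add to the list the directions of the coordinate vectors $e_i$ and of all $e_i+e_j$. It then suffices to obtain the second property with $\xi\not\equiv0$.

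Let $\hat a_k:=a_k/|a_k|$, and let $P_k$ be the projection onto $a_k^\perp$. The *defect* of a signed measure $\mu$ on the integer lattice is the family of vectors
$$\sum_{\langle\xi,\hat a_k\rangle=t}\mu(\xi)P_k\xi ,$$
indexed by $(k,t)$. Its *size* is the sum of their norms.

Take a radial Schwartz function $\psi>0$ whose Fourier transform is supported in a small ball about $0$. An example is $|\phi|^2*|\phi|^2$, where $\hat\phi$ is a radial bump. By Poisson summation,
$$\sum_\xi\psi(\xi)e^{-2\pi i\langle\xi,\omega\rangle}=\sum_j\hat\psi(\omega+j).$$
The rational line $\mathbb Ra_k$ has positive distance from the lattice points outside it. Hence, if the ball is small, the derivatives of the right side in directions orthogonal to $a_k$ vanish on this line. It follows that $\psi$ has zero defect.

The restriction of $\psi$ to $|\xi|\le R$ therefore has a defect supported on $|t|\le R$, of size $O(R^{-p})$ for every $p$. We move this defect inwards. Choose $\kappa>0$ and $\rho<1$ with $|\langle\hat a_k,\hat a_l\rangle|+\kappa\le\rho$ for $k\ne l$.

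The lattice points with $\langle\xi,\hat a_k\rangle=t$, if there are any, form a translate of a fixed lattice of full rank in $a_k^\perp$. So for $|t|>R_0$ the convex hull of their projections satisfying $|P_k\xi|\le\kappa|t|$ contains the ball of radius $\kappa|t|/2$ in $a_k^\perp$. A defect $y$ at $(k,t)$ can thus be cancelled by adding positive mass $2|y|/(\kappa|t|)$ at these points. This creates defects of total size at most $C|y|$, at positions $(l,t')$ with $|t'|\le\rho|t|$.

After $O(\log R)$ sweeps the defect is supported on $|t|\le R_0$, and its size tends to zero as $R\to\infty$. The defects of finitely supported signed measures that vanish for $|t|>R_0$ form a finite-dimensional space. Hence the remaining defect can be removed by an $o(1)$ correction on a fixed finite set. Since $\psi>0$, the resulting measure is nonnegative and is not concentrated at $0$ when $R$ is large. Finally, the equations for zero defect have rational coefficients, so there is a rational solution with the same support. $\square$

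**Lemma 2.2.** *There are a finite set $\Omega$, partitions $\mathcal S_1,\dots,\mathcal S_K$ of $\Omega$, and a nonzero multiple $x\mapsto M(x)\in\mathbb R^{\Omega\times N}$ of a linear isometry with the following property. For $S\in\mathcal S_k$, let $M_S(x)$ be $M(x)$ with the rows outside $S$ replaced by zeros. Then*
$$M_S(x)=\langle x,a_k\rangle p_Sq_S^T+R_S(x),\tag{2.1}$$
*where $p_S,q_S$ are unit vectors, $p_S$ is supported on $S$, and*
$$p_S^TR_S(x)=0,\quad R_S(x)q_S=0,\quad R_S(a_k)=0,\quad \|R_S(x)\|_\Pi\le\delta|x|/2 .$$

*Proof.* Take $\xi_1,\dots,\xi_N$ whose empirical distribution is that of Lemma 2.1, with each value occurring at least $r$ times. For a permutation $\gamma$ let $J_\gamma x$ be the vector $(\langle\xi_{\gamma(i)},x\rangle)_{i\le N}$, normalized so that $J_\gamma$ is an isometry.

For fixed $k$, group the permutations by the value of $J_\gamma a_k$. These classes have equal cardinality. Within a class, the entries of $J_\gamma x$ are permuted uniformly and independently inside each level set of $J_\gamma a_k$. If $x\perp a_k$, the entries in each level set sum to zero. Thus on each class $J_\gamma x$ has mean zero, is orthogonal to $J_\gamma a_k$, and has covariance of norm at most $|x|^2/(r-1)$.

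Let $\Omega$ consist of all $(\gamma,i_1,\dots,i_K)$ with $1\le i_k\le r_k$. A cell of $\mathcal S_k$ is obtained by fixing $J_\gamma a_k$ and $i_k$. Since $|a_k|^2$ is rational, we can choose the $r_k$ so that these cells have cardinality $Q|a_k|^2$, with $Q$ independent of $k$.

Let $M(x)$ have rows $Q^{-1/2}J_\gamma x$. Splitting $x$ along $a_k$ and $a_k^\perp$ gives (2.1), with $\|R_S(x)\|_\Pi\le|a_k||x|/\sqrt{r-1}$. It remains to take $r$ large. $\square$

**Lemma 2.3.** *Given a finite set $F$ and an integer $p$, there are real orthogonal matrices $U(y,z)$, $y,z\in F$, such that*
$$\Big\|\sum A_i\otimes V_i\Big\|_\Pi\le3\max\Big(\Big\|\sum A_iA_i^T\Big\|_\Pi^{1/2},\Big\|\sum A_i^TA_i\Big\|_\Pi^{1/2}\Big)\tag{2.2}$$
*for all real matrices $A_i$ of size at most $p$. Here $(V_i)$ is any of the families*
$$(U(y,z))_{y,z},\qquad (U(y,z)^TU(y,z'))_y,\qquad (U(z,y)U(z',y)^T)_y\qquad(z\ne z').$$

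*Proof.* Suppose first that the $U(y,z)$ are the generators of a free group in its regular representation. Then each listed family is free, and (2.2) holds with constant $2$ by the Haagerup–Pisier inequality [HP].

By Theorem B of [HT], and its extension to matrix coefficients in Section 9 there, the free group has finite-dimensional unitary representations in which the norm of every such sum converges to its norm in the regular representation. The convergence is uniform on bounded sets of coefficients of size at most $p$, by equicontinuity. Take one of these representations far enough along the sequence and regard it as real. $\square$

### 2.2. The map $\Phi$

Let $F$ be a vector space over $\mathbb F_2$ with $n$ elements and characters $\chi_t(y)=(-1)^{t\cdot y}$. Assign distinct elements $t_S$ of a fixed subspace $F_0\subset F$ to the cells of each $\mathcal S_k$. We shall take $n$ large. In the rest of this section, constants and $o(1)$ terms may depend on the objects chosen so far, and constants do not depend on $n$.

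For the ordered pairs $k\neq l$, choose families $U_{kl}$ from Lemma 2.3 one after another. Each time, let $p$ be $|\Omega|Nn^{K+2K^2}$ times the product of the sizes of the previously chosen matrices.

Choose also signs $\sigma_{kl}(y,z)=\pm1$ such that
$$\Big|\frac1n\sum_{y\in F}\chi_t(y)\prod_{l\ne k}\sigma_{kl}(y,z_l)\sigma_{kl}(y,z'_l)\Big|\le n^{-1/3}\tag{2.3}$$
for all $k$, $t$ and $(z_l)_{l\ne k}\ne(z'_l)_{l\ne k}$. There are polynomially many conditions, so random signs satisfy them by Hoeffding's inequality.

Put
$$Y:=\{y=(y^1,y^2,y^3)\in(F^K)^3:\ y^1+y^2+y^3=0\},$$
$$U(y):=\bigotimes_{k\ne l}U_{kl}(y^1_k,y^2_l),\qquad \sigma(y):=\prod_{k\ne l}\sigma_{kl}(y^3_k,y^1_l).$$
Let $\Delta(y^3)$ be the diagonal matrix whose entry at $\omega\in\Omega$ is $\prod_k\chi_{t_{S_k}}(y^3_k)$, where $\omega\in S_k\in\mathcal S_k$. With $D$ the size of $U(y)$, put
$$H_1:=\ell_2(F^K;\mathbb R^\Omega\otimes\mathbb R^D),\quad H_2:=\ell_2(F^K;\mathbb R^N\otimes\mathbb R^D),\quad H_3:=\ell_2(F^K).$$
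We identify tensors with trilinear forms. For a function $\mathbf x:Y\to E$ define
$$T_{\mathbf x}(u_1,u_2,u_3):=n^{-1/2}\sum_{y\in Y}\sigma(y)\big\langle u_1(y^1),\big(\Delta(y^3)M(\mathbf x(y))\otimes U(y)\big)u_2(y^2)\big\rangle u_3(y^3).\tag{2.4}$$
Let $\Phi(x)$ be this tensor for the constant function $x$. Then $\Phi$ is a nonzero multiple of an isometry.

A *$k$-line* is a subset of $F^K$ obtained by fixing all coordinates except the $k$-th. A *$k$-plane* is a subset of $Y$ obtained by fixing everything except $y^1_k,y^2_k,y^3_k$. Its three projections $L^1,L^2,L^3$ are $k$-lines, and any two of them determine the plane. A superscript $\pi$ will denote the part of the sum (2.4) taken over a plane $\pi$.

On a $k$-plane $\pi$, each factor of $\sigma(y)$ and of $U(y)$ depends on at most one of $y^1_k,y^2_k,y^3_k$. Hence on $\pi$
$$\sigma(y)\Delta(y^3)M(x)\otimes U(y)=O^3(y^3)\,O^1(y^1)\Big(\sum_{S\in\mathcal S_k}\chi_{t_S}(y^3_k)M_S(x)\otimes I\Big)O^2(y^2)^T .$$
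Here $O^1,O^2$ are orthogonal matrices, $O^3=\prod_{l\ne k}\sigma_{kl}(y^3_k,y^1_l)$, and all constant factors are put into $O^1$.

Define isometries $I^j_{\pi,t}$ into $H_j$ by
$$(I^j_{\pi,t}w)(y):=n^{-1/2}\chi_t(y_k)O^j(y)w\quad (y\in L^j),$$
and by zero off $L^j$. For fixed $\pi$ and $j$ their ranges are orthogonal. Orthogonality of characters gives
$$\Phi(x)^\pi=\sum_{t\in F}\sum_{S\in\mathcal S_k}\big(I^1_{\pi,t}\otimes I^2_{\pi,t}\otimes I^3_{\pi,t+t_S}\big)(M_S(x)\otimes I).\tag{2.5}$$

A *$k$-box* $B$ is a $k$-plane $\pi$ together with a coset of $F_0$. Let $P^j_B$ be the projection onto the sum of the ranges of $I^j_{\pi,t}$ over $t$ in this coset. Put $P_B:=P^1_B\otimes P^2_B\otimes P^3_B$. Distinct $k$-boxes are orthogonal in at least two of the three factors. Moreover, for any two distinct boxes,
$$\|P^j_BP^j_{B'}\|_\Pi=o(1),\qquad j=1,2,3.\tag{2.6}$$

To prove (2.6) it suffices to estimate $(I^j_{\pi,t})^TI^j_{\pi',t'}$ for $\pi\ne\pi'$. If the two lines $L^j$ differ, they share at most one point, and the norm is at most $1/n$. Suppose that they coincide. For $j=3$ we use (2.3). For $j=1$ the operator is, up to a fixed orthogonal tensor factor,
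$$\frac1n\sum_{y\in F}\pm\bigotimes_{l\ne k}U_{kl}(y,z_l)^TU_{kl}(y,z'_l),\qquad (z_l)\ne(z_l').$$
Applying (2.2) to the last chosen family with $z_l\ne z_l'$ gives the bound $3n^{-1/2}$. The case $j=2$ is the same, with the third family of Lemma 2.3.

It follows from (2.6) that, for fixed $\mu>0$ and large $n$, a unit vector $u$ satisfies $|P^j_Bu|>\mu$ for at most $2\mu^{-2}$ boxes.

### 2.3. The order of the steps

By (2.1) and (2.5), $\Phi(a_k/|a_k|^2)$ is the sum of the orthonormal products
$$I^1_{\pi,t}(p_S\otimes e_i)\otimes I^2_{\pi,t}(q_S\otimes e_i)\otimes I^3_{\pi,t+t_S}1,\tag{2.7}$$
where $\pi$ is a $k$-plane, $t\in F$, $S\in\mathcal S_k$ and $i\le D$. Each of them has inner product $\langle x,a_k\rangle$ with $\Phi(x)$.

We list these products plane by plane. Give the $k$-planes independent random times, uniform on the grid of step $n^{-5K}$ in $(0,1]$. With probability $1-o(1)$ the times are distinct, and we order the planes by them.

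For a grid point $s$, put $\zeta_s(y):=1-s$ if the $k$-plane through $y$ has time at most $s$, and $\zeta_s(y):=-s$ otherwise. On an $l$-plane with $l\ne k$ these are independent centered variables. We claim that, with probability $1-o(1)$, on every such plane and for every $s$,
$$\Big|\sum_{i,j\in F}\zeta_s(i,j)u_iv_jw_{i+j}\Big|\le Cn^{1/4}\quad\text{whenever }|u|,|v|,|w|\le1.\tag{2.8}$$

The entries of $w$ exceeding $n^{-1/4}$ in modulus have $\ell_1$-norm at most $n^{1/4}$, so they contribute at most $n^{1/4}$. Suppose then that $\|w\|_\infty\le n^{-1/4}$. For fixed $u,v,w$, Hoeffding's inequality bounds the failure probability by $2e^{-C^2n/2}$. Each of the three convex bodies in which $u,v,w$ vary has a $1/4$-net of at most $9^n$ points in its own norm. A union bound proves the claim. We fix such an order for every $k$.

Now let $|\lambda|\le1$ and $x'=x-\lambda a_k/|a_k|^2$, with $|x|,|x'|\le1/\delta$. Let $\Sigma$ be any initial partial sum of the list (2.7), and put
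$$T:=\Phi(x)-\lambda\Sigma.\tag{2.9}$$
All estimates below are uniform over such tensors.

We have $T=T_{\mathbf x}+T'$. Here $\mathbf x=x'$ on the $k$-planes with time at most some $s$, and $\mathbf x=x$ on the others. The tensor $T'$ comes from the single unfinished plane. It is a sum of tensors $P_BT'$ of bounded $\|\cdot\|_\Pi$-norm over the boxes of that plane.

Put $\bar x:=(1-s)x+sx'$. On an $l$-plane we remove the factors $O^j$ and apply (2.8) to each of the boundedly many cells $S$. This gives
$$\|T_{\mathbf x}^\pi-\Phi(\bar x)^\pi\|_\Pi=o(1)\quad\text{for every $l$-plane $\pi$, } l\ne k.\tag{2.10}$$

**Lemma 2.4.** *We have $\|T\|_\Pi\le C$. For every $\eta>0$ there is $\kappa>0$ such that the following holds for large $n$. If $|u_j|\le1$ and $\min_j|P^j_Bu_j|\le\kappa$ for every box $B$, then $|T(u_1,u_2,u_3)|\le\eta$.*

*Proof.* Write $|w|_L$ for the norm of the restriction of $w$ to a line $L$. We first show that
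$$\|T_{\mathbf x}(\cdot,\cdot,w)\|_\Pi\le C\big(n^{-1/2}|w|+\max_L|w|_L\big).\tag{2.11}$$

Apply (2.2) to the families $U_{kl}$ in reverse order of their choice. Each application removes $U_{kl}$ and appends the pair $(y^1_k,y^2_l)$ either to the row index or to the column index. We obtain a block matrix with one block of norm at most $Cn^{-1/2}|w(y^3)|$ for each $y\in Y$. Its row index contains $y^1$, and its column index contains $y^2$.

Let $\mathcal R$ be the set of $l$ for which no pair $(k,l)$ went to the rows. Let $\mathcal C$ be the set of $k$ for which no pair $(k,l)$ went to the columns.

If $\mathcal R$ is empty, the row index determines $y$. Each block row then has at most one nonzero block, and the norm is at most $Cn^{-1/2}|w|$. The case of empty $\mathcal C$ is symmetric. Otherwise $\mathcal R=\mathcal C=\{k\}$ for some $k$, because every pair went somewhere. The matrix then splits into a direct sum over $k$-planes. Schur's test bounds each summand by $Cn^{-1/2}\sum_{L^3}|w|\le C|w|_{L^3}$. This proves (2.11) and the first assertion.

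Fix $\rho>0$. Remove from $u_3$, one at a time, lines on which the remaining vector has norm greater than $\rho$. At most $\rho^{-2}$ lines are removed. By (2.11), what is left contributes at most $C\rho+o(1)$. A single point of $F^K$ contributes $O(n^{-1/2})$, so intersections of the removed lines can be ignored.

The contribution of a removed line $L$ is the sum of $T^\pi_{\mathbf x}(u_1,u_2,u_3)$ over the planes with $L^3=L$. These planes have disjoint lines $L^1$ and disjoint lines $L^2$. By (2.5), (2.10) and the Cauchy–Schwarz inequality, the contribution is at most
$$o(1)+C\sum_B|P^1_Bu_1||P^2_Bu_2||P^3_Bu_3|,$$
where $B$ runs over the boxes of these planes. Here $\sum_B|P^1_Bu_1||P^2_Bu_2|\le1$.

The boxes with $|P^3_Bu_3|\le\mu$ give at most $\mu$ in total. There are at most $2\mu^{-2}$ other boxes, and each gives at most $\kappa$. The same bound applies to $T'$. Therefore
$$|T(u_1,u_2,u_3)|\le C\rho+C\rho^{-2}(\mu+\kappa\mu^{-2})+o(1).$$
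It remains to choose $\rho$, $\mu$, $\kappa$ in this order. $\square$

By (2.6) and Lemma 2.4,
$$|T(w_1,w_2,w_3)|\le o(1)|w_1||w_2||w_3|\tag{2.12}$$
whenever, for some box $B$, one argument lies in the range of its projection $P^j_B$ and another argument is orthogonal to the range of its projection.

### 2.4. Proof of Theorem 1.3

Consider a $\delta$-strict step with atom $a_k$. By homogeneity let $c=1$. We subtract the products (2.7), each multiplied by $g$, in the chosen order. Each has inner product $1$ with the current residual. So it suffices to show that every intermediate residual has $\|\cdot\|_\Pi\le1$.

Contract the residual with a unit product $g'\in\mathcal H$. We get a tensor (2.9) with $x=X(g')$, $x'=X'(g')$ and $\lambda=\langle g,g'\rangle$. The inner products of $x$ and $x'$ with $a_k$ are at most $1$ in modulus. Those with the other atoms are at most $1-\delta$.

We first estimate $T$ on boxes. For a $k$-box, $P_BT$ has the form (2.5), with a matrix $M_S(x)$ or $M_S(x')$ for each triple $(t,S,i)$. By (2.1) these matrices have norm at most $1$. In the three factors they act on orthogonal subspaces indexed by $(t,S,i)$, $(t,i)$ and $t+t_S$ respectively. Since the $t_S$ are distinct, the Cauchy–Schwarz inequality gives
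$$\sum_{t,S,i}f_1(t,S,i)f_2(t,i)f_3(t+t_S)\le|f_1||f_2||f_3| .$$
Hence $\|P_BT\|_\Pi\le1$.

For an $l$-box with $l\ne k$, the same argument gives $\|P_B\Phi(\bar x)\|_\Pi\le1-\delta$. Also $\|P_BT'\|_\Pi=o(1)$, since an $l$-line meets a $k$-line in at most one point. By (2.10),
$$\|P_BT\|_\Pi\le1-\delta+o(1).\tag{2.13}$$

Suppose that $\nu:=\|T\|_\Pi>1$, and let $T(u_1,u_2,u_3)=\nu$ with unit $u_j$. By Lemma 2.4 there is a box $B$ for which all three numbers $s_j:=|P^j_Bu_j|$ exceed a fixed $\kappa>0$. Say $s_1$ is the largest; the other cases are identical. Maximality gives $T(\cdot,u_2,u_3)=\nu u_1$. By (2.12),
$$\nu s_1^2=T(P^1_Bu_1,u_2,u_3)\le\|P_BT\|_\Pi\,s_1s_2s_3+o(1).$$
Thus $1<\|P_BT\|_\Pi\min_js_j+o(1)$. By (2.13), $B$ is a $k$-box, and $\rho^2:=\max_j(1-s_j^2)=o(1)$.

Split each $u_j$ into $P^j_Bu_j$ and its orthogonal complement. Terms with exactly one complement vanish, because $T$ is a sum over $k$-boxes and distinct $k$-boxes are orthogonal in at least two factors. Terms with two complements are $o(1)\rho^2$ by (2.12). The term with three complements is $O(\rho^3)$. Therefore
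$$\nu\le s_1s_2s_3+o(1)\rho^2\le1-\rho^2/2+o(1)\rho^2\le1$$
for large $n$. This contradiction proves Theorem 1.3. $\square$

## 3. Specifications

From now on $\mathcal H=\ell_2^{\otimes24}$. The factors are arranged in 8 rows and 3 columns. We fix $\beta$ from Theorem 1.2.

### 3.1. Blocks and modules

A *block* is a tensor product of subspaces of the 24 factors. A family of blocks is *separated* if there are two columns such that any two of its blocks are orthogonal in some factor of each of these columns. For tensors $B_j$ in distinct blocks of a separated family,
$$\Big\|\sum B_j\Big\|_\Pi=\sup_j\|B_j\|_\Pi.\tag{3.1}$$
Indeed, for a unit product $u$ we have $|\langle B_j,u\rangle|\le\|B_j\|_\Pi\prod_l|P_{jl}u_l|$, where $P_{jl}$ projects onto the $l$-th factor of the $j$-th block. The products over either of the two columns have sum of squares at most $1$, and the Cauchy–Schwarz inequality applies.

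Below, $e$ denotes a unit product. The tensor $b$ is either $0$, or a unit product that agrees with $e$ in all factors but one and is orthogonal to $e$ in that factor. Thus $e\pm\varepsilon b$ are products.

A *module* is a finite set of atoms together with orthonormal vectors called *ports*, divided into inputs and outputs. A port $v$ *holds* the tensor $X[v]$. Each module comes with *local runs*. These are finite sequences of strict steps inside one block, leading from a state carried by the inputs to a state carried by the outputs. The values in a run do not increase, by the definition of a strict step.

A *layer* is a set of modules without common ports. We denote by $c_*$ the least value occurring in its local runs. With a constant $C_0=C_0(\beta)\geq 1$ and $\eta:=1/(8C_0)$, our modules will have three properties.

(M1) Inner products among atoms and ports are rational. The atoms are pairwise non-parallel, and none lies in the span of the ports.

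(M2) The input coordinates of an atom have $\ell_1$-norm less than $C_0$. Its output coordinates have $\ell_1$-norm less than $\eta$.

(M3) Before and after a step of value $c$, every input sees less than $C_0c$, and every output sees less than $\eta c_*$.

Each module has a small rational parameter $\theta>0$. The output coordinates of its atoms and states are $O(\theta)$, while its values stay bounded below as $\theta\to0$. So the conditions on outputs hold for small $\theta$.

### 3.2. Wires

The following two-step procedure plays a role similar to that of the Equalizer in [T].

**Wire $W(x,y,\omega)$.** Let $x\perp y$, $|y|\le|x|/4$ and $\omega>0$. Take a vector $z$ in a new orthogonal direction, with $|z|^2=|x|^2-4|y|^2$. The atoms are
$$\omega|x|^{-2}(x-2y-z),\qquad \tfrac34\omega|x|^{-2}(x+z).$$
They produce the run
$$x\otimes e\ \to\ \big(\tfrac12(x+z)+y\big)\otimes e\ \to\ y\otimes e .$$
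Its values are $\omega$ and $\frac34\omega(1-2|y|^2/|x|^2)>0.65\,\omega$. The second atom sees $3\omega/4$ at the start, and the first sees at most $\omega/8$ at the end. So both steps are strict.

Four of our modules consist of wires with distinct rational $\omega\in[1,1.1]$, which we omit from the notation. Outputs are marked by primes.

**Copy.** The wire $W(v,\theta\sum v_i')$ gives $v\otimes e\to\theta\sum v'_i\otimes e$. With no outputs it discards its input.

**Merge.** The wires $W(v_i,\theta v')$ give $v_i\otimes e\to\theta v'\otimes e$. A block enters through one input only. The other wires see $O(\theta^2)$ in it.

**Mixer.** The mutually orthogonal wires $W(v\pm v^*,2\theta v'_\pm)$ give
$$v\otimes e+\varepsilon v^*\otimes b\ \to\ \theta v'_+\otimes(e+\varepsilon b)+\theta v'_-\otimes(e-\varepsilon b).$$

**Separator.** For a fixed small rational $\varepsilon_0$, the mutually orthogonal wires $W(v_++v_-,\theta v_1')$ and $W(v_+-v_-,\theta\varepsilon_0^{-1}v_2')$ give
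$$v_+\otimes(e+\varepsilon_0b)+v_-\otimes(e-\varepsilon_0b)\ \to\ \theta v_1'\otimes e+\theta v_2'\otimes b .$$

In all four cases the input conditions hold with an absolute constant.

### 3.3. Crossover

Fix an orthonormal pair in each of two factors of $\mathcal H$, and a unit vector in every other factor. This gives four products $E_{ij}$, $i,j\in\{0,1\}$. On their span, $\|\cdot\|_\Pi$ is the norm of a $2\times2$ matrix. We construct a module with local runs
$$v_0\otimes E_{00}+\delta_1v_1\otimes E_{10}+\delta_2v_2\otimes E_{01}\ \to\ \delta_1\delta_2\,\theta\,v'\otimes E_{11},\qquad\delta_1,\delta_2\in\{0,1\}.\tag{3.2}$$

Fix four distinct rationals $\omega_\sigma\in[1,1.1]$, indexed by $\sigma\in\{\pm1\}^2$. Then fix a small rational $s>0$, and put
$$t:=\frac s{1-s^2},\qquad\mu:=\frac{s^2}{1-s^4},\qquad\lambda:=-\frac\theta\mu .$$
We take $\theta$ so small that $|\lambda|\le s^2$.

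Let $w_0,\dots,w_3$ be orthonormal. Put $v_0:=w_0$ and $v_i:=tw_i+z_i$ for $i=1,2$. Put $v':=\lambda w_3+z_3$. Here $z_1,z_2,z_3$ lie in new orthogonal directions and normalize the ports. With
$$a_\sigma:=w_0+\sigma_1w_1+\sigma_2w_2+\sigma_1\sigma_2w_3,$$
the atoms are
$$3z_1,\quad2z_2,\quad\omega_\sigma a_\sigma,\quad1.5(w_3-\lambda v'),\quad1.5w_1,\quad1.4w_2 .$$

First $3z_1$ and $2z_2$ remove their components, if these are present. They are orthogonal to all other atoms and play no further part.

The four vectors $a_\sigma$ are orthogonal, and
$$X[a_\sigma]=E_{00}+t(\sigma_1\delta_1E_{10}+\sigma_2\delta_2E_{01}).$$
In decreasing order of $\omega_\sigma$, each atom $\omega_\sigma a_\sigma$ removes the leading singular term of its matrix, with value $\omega_\sigma+O(s^2)$. Partial sums of $\sigma_1$, $\sigma_2$ and $\sigma_1\sigma_2$ are at most $2$ in modulus. Hence during these steps the last three atoms see at most $3/4+O(s)$.

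If $\delta_1\delta_2=0$, the matrices have rank one and the state is now zero. Otherwise we use
$$\begin{pmatrix}1&t\\t&0\end{pmatrix}=\frac1{1-s^4}\binom1s\binom1s^T-\mu\binom{-s}1\binom{-s}1^T .$$
It shows that the state is
$$-\mu\,(w_3\otimes E_{11}-s\,w_1\otimes E_{10}-s\,w_2\otimes E_{01}+s^2w_0\otimes E_{00}).$$

Next $1.5(w_3-\lambda v')$ acts, with value $1.5\mu(1-\lambda^2)$, while the other atoms see at most $1.1\mu(1+O(s))$. It replaces the first term by $\theta v'\otimes E_{11}$. The new term contributes only $\pm\mu\lambda^2E_{11}$ to $X[a_\sigma]$.

Then $1.5w_1$ and $1.4w_2$ remove the next two terms, with values $1.5\mu s$ and $1.4\mu s$. Meanwhile the atoms $\omega_\sigma a_\sigma$ see at most $1.1\mu s(1+O(s))$.

Now $X[a_\sigma]=-\mu(s^2E_{00}\pm\lambda^2E_{11})$. The four atoms $\omega_\sigma a_\sigma$ remove the $E_{00}$ term, with values $\omega_\sigma\mu s^2$, while the last three atoms see at most $\frac34\mu s^2$. This proves (3.2). Since $s$ is an absolute constant, so is the constant in the input conditions.

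### 3.4. Amplifier

Let $r$ be a large perfect square. We construct a module with inputs $v_\pm$ and outputs $v'_{i,\pm}$, $1\le i\le r$. For small $\varepsilon$ its local runs are
$$\sum_\pm v_\pm\otimes(e\pm\varepsilon b)\ \to\ \theta\theta_1\sum_{i,\pm}v'_{i,\pm}\otimes(e\pm\Gamma\varepsilon b),\tag{3.3}$$
$$\theta_1\asymp r^{-1/2-\beta},\qquad\Gamma:=(\theta_1\sqrt r)^{-1}\asymp r^\beta .\tag{3.4}$$
Here $\theta$, $C_0$ and the implied constants do not depend on $r$.

In Theorem 1.2 we have $c_n^2=|x_{n-1}|^2-|x_n|^2$. So $c_n\asymp n^{-1/2-\beta}$, and $c_n/|x_{n-1}|$ strictly decreases. We use only the first $r$ steps. Replace $x_0$ by a nearby rational unit vector, $a_1,\dots,a_r$ by nearby rational vectors, and $c_{r+1}$ by a nearby rational number. Recompute $x_1,\dots,x_r$ by projection. The finitely many strict inequalities, and the order estimates, persist.

In the direct sum of two copies of this space, put
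$$v_+:=(x_0,0),\quad v_-:=(0,x_0),\quad v^*:=v_+-v_-,\quad\tilde x_n:=(x_n,x_n).$$
Take new orthonormal vectors $f_{i,\pm}$, and put
$$u_{i,\pm}:=f_{i,\pm}\pm\Big(\frac{v^*}{2\sqrt r}-\frac1{2r}\sum_j(f_{j,+}-f_{j,-})\Big).$$
The vectors $u_{i,\pm}$ are orthonormal, and
$$\sum u_{i,\pm}=\sum f_{i,\pm},\qquad\sum_i(u_{i,+}-u_{i,-})=\sqrt r\,v^*.\tag{3.5}$$
Let $\theta_1:=\kappa c_{r+1}$, where $\kappa$ is a small rational independent of $r$. The module has three groups of atoms:

- the vectors $\frac12(a_n,a_n)$, $n\le r$;
- the wire $W(\tilde x_r,\theta_1\sum f_{i,\pm},c_{r+1})$;
- the wires $W(u_{i,\pm},\theta v'_{i,\pm},\omega_{i,\pm})$, with rational $1.1>\omega_{1,+}>\omega_{1,-}>\omega_{2,+}>\dots>1$.

The middle wire is defined for small $\kappa$, because $c_{r+1}\sqrt r\asymp|x_r|$.

Let $\varepsilon=0$. The first group takes $\tilde x_0\otimes e$ to $\tilde x_r\otimes e$, with values $c_1,\dots,c_r$. In the state $\tilde x_n\otimes e$, $n<r$, the middle wire sees at most $c_{r+1}|x_n|/|x_r|<c_{n+1}$, and the third group sees zero.

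Next the middle wire acts. The first group sees less than $c_{r+1}$ before its first step, less than $c_{r+1}/2$ before its second step, and zero afterwards. The third group sees at most $1.1\kappa c_{r+1}$. Up to this point, the input condition in (M3) follows from the last inequality of Theorem 1.2.

The state is now $\theta_1\sum u_{i,\pm}\otimes e$. The wires of the third group make their first steps, and then their second steps, in the listed order. All these values exceed $0.65\,\theta_1$. Because the signs alternate, the inputs see at most $\theta_1/\sqrt r$. The first group sees zero, and the middle wire sees at most
$$4rc_{r+1}\theta_1^2/|\tilde x_r|^2\le C\kappa\theta_1 .$$
So all steps are strict. The input coordinates of all atoms are bounded by an absolute constant.

For $\varepsilon>0$ the initial state has the extra term $\varepsilon v^*\otimes b$. The first two groups are orthogonal to $v^*$ and leave this term unchanged. By (3.5), after their steps the state is
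$$\theta_1\sum u_{i,\pm}\otimes(e\pm\Gamma\varepsilon b).$$
Each of the remaining orthogonal wires acts on its own product, which gives (3.3) exactly. Strictness and (M3) persist for small $\varepsilon$ by continuity.

### 3.5. Circuits

A *circuit* is a finite collection of modules, divided into layers, in which some ports are identified. Each port is an input of at most one module. Distinct ports are orthonormal. Outside the span of the ports, different modules occupy orthogonal spaces. By (M1), the atoms of a circuit satisfy the assumptions of Theorem 1.3.

The modules of a layer have the same *gain*, which is $\theta\theta_1$ for amplifiers and $\theta$ for the others. The separators form a layer of their own. The inputs $v^*$ of the mixers are not outputs of any module.

**Lemma 3.1.** *After a small rational rescaling of the atoms of a circuit, one can choose $\varepsilon_0,\delta>0$ so that the following holds. Let $X=\rho X^\circ+X^*$, where $\rho>0$ and:*

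*(i) $X^\circ$ is a finite sum of initial states of local runs in one layer. The blocks used by each module are distinct and separated. We have $\varepsilon\le\varepsilon_0$ before and after these runs. Outside the separator layer, each run may be multiplied by a number in $[1,1+\varepsilon_0]$.*

*(ii) $X^*$ is carried by the inputs $v^*$ of the mixers, each of which sees less than $\eta\rho c_*$ in it. For a mixer in the given layer, the blocks of $X^*$ and $X^\circ$ together form a separated family.*

*Then all the local runs can be carried out by $\delta$-strict steps for the whole circuit, leaving $X^*$ unchanged.*

*Proof.* A small rescaling of the atoms changes the values of local runs, but not their states. At $\varepsilon=0$ a layer has only finitely many different values. Choose the rescaling so that values belonging to different atoms are distinct. For small $\varepsilon_0$ they stay uniformly apart under the perturbations in (i). We do this first for the layers without separators, thereby fixing $\varepsilon_0$, and then for the separator layer.

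Interleave all the local runs in nonincreasing order of their values. Consider a step of value $c$. By (3.1), what an atom of the layer sees is the supremum of what it sees in the individual blocks.

In an unfinished block the next value $c'$ is at most $c$. Every atom other than the next one to act in that block sees less than $c'$ there. Also $c'<c$, unless that next atom is the one acting now. In a finished block, or in $X^*$, an atom sees at most $c/4$ by (M2) and (M3).

For a module outside the layer, each input sees at most $\eta c$ and each output sees at most $2C_0c$. So its atoms see at most $3C_0\eta c<c/2$.

These inequalities come from a finite list, so the margins are uniform. Condition 3) follows from (3.1), because $E$ is finite-dimensional and all values in the layer are comparable to $\rho$. $\square$

## 4. Proof of Theorem 1.1

The amplifier turns one product into many copies at the rate given by Theorem 1.2. Crossovers will turn these copies into distinct products, so that the process can be repeated. This eventually requires new basis vectors in each factor, and those must already be present in $f$. We put them into $f$ with very small coefficients and let the factor $\Gamma$ in (3.3) bring them up to size.

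It suffices to treat $d=27$, since further factors can be kept fixed. Choose $\alpha_*<\beta<\alpha'<\alpha$. Let $\Lambda$ be a large perfect square, and put $r:=256\Lambda$.

### 4.1. Tokens

The sets used here are modelled on horocyclic products of trees [BNW].

Take two disjoint alphabets of $\Lambda^3$ letters each. Given $h\ge2$, consider words of length at most $h$ whose letters come from the first alphabet, except that the $h$-th letter comes from the second.

A *link* is a triple of words of one of the forms
$$(w,w,w),\qquad(ws,w,w),\qquad(ws,ws,w),$$
where $s$ is a letter. If $w$ has length $n$, their *depths* are $3n$, $3n+1$ and $3n+2$. Links form a tree:
$$(w,w,w)\to(ws,w,w)\to(ws,ws,w)\to(ws,ws,ws).$$
A link differs from its parent in exactly one word. There are $\Lambda^{n+o}$ links of depth $n\le3h$, where $o\in\{0,1,2\}$ and $o\equiv-n\pmod3$.

The *type* of a link consists of its depth modulo $6$ and the last letter of its first word. The root has a type of its own. Once the type is known, each word of a link determines the link.

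For a non-root type $(n,s)$, its *parent types* are as follows. If $n\equiv1\pmod3$, they are all types with depth residue $n-1$. Otherwise the only parent type is $(n-1,s)$. A link of a parent type has at most one child of type $(n,s)$. Any word of that link or of that child determines the link. Indeed, the word is $w$ or $ws$, with $s$ and the parity of the length of $w$ known.

A *token* is a list of 8 links, one for each row of factors. It assigns a word to each of the 24 factors, and thus defines a product $e_t$ of basis vectors. Its depth is the sum of the depths of its links. Its type $\tau$ is the list of their types, and $o(\tau)$ is the sum of their numbers $o$.

The $\Lambda^{24h}$ tokens of depth $24h$ are called *final*. They are recognized by their types, thanks to the second alphabet. Tokens of depth $3h$ or $3h-1$ are called *initial*. The set of types does not depend on $h$.

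### 4.2. Growth

For every *class* $(\tau,\iota)$, where $\iota\in\{0,1\}$, take
$$N(\tau,\iota):=\Lambda^{16+\iota-o(\tau)}$$
ports, which we call growth ports. At the start of round $j$, where $3h\le j\le24h$, each of them holds a common multiple of $\sum e_t$. The sum is over the tokens of type $\tau$ and depth $j-\iota$. The total number of terms over all growth ports lies between
$$\Lambda^{j+16}\quad\text{and}\quad2(3h+1)^8\Lambda^{j+16}.\tag{4.1}$$

A round consists of three layers. We describe them for one of the two signs in (3.3), starting from the last layer.

*Third layer.* For each type $\tau$ with at least two non-root entries, fix two such entries. Each port of class $(\tau,0)$ is the output of a crossover. Its input $v_0$ receives the tokens of depth $j-1$ whose types arise from $\tau$ by replacing both entries with parent types. The inputs $v_1,v_2$ receive the tokens of depth $j$ for which just the one or the other entry is replaced.

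Each token at $v_1$ or $v_2$ extends exactly one token at $v_0$. So the input splits into blocks of the form (3.2), and by 4.1 these are separated by every column. The output consists of exactly the tokens of type $\tau$ and depth $j+1$. Since $j+1>3h$, every token of this depth has two non-root links.

Each port of class $(\tau,1)$ is the output of a copy module that receives the tokens of type $\tau$ and depth $j$. For a final type we instead use one copy module leading to a separate *exit port*.

*Second layer.* Merges collect the inputs of the third layer from single types. Unused outputs of the first layer are discarded.

*First layer.* Each growth port feeds an amplifier with $r$ outputs.

We check that $r$ outputs suffice. Fix a link type and sum $\Lambda^{-o}$ over the types for which it is a parent type. The result is at most $2\Lambda$ times its own $\Lambda^{-o}$. So a class $(\tau,0)$ is requested at most $(16\Lambda+\Lambda)N(\tau,0)$ times. A class $(\tau,1)$ is requested at most $\binom82\,4\Lambda N(\tau,1)$ times. Both numbers are below the available $rN(\tau,\iota)$.

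After $21h+1$ rounds the growth ports are empty, and the exit ports hold the final tokens. The circuit does not depend on $h$.

The parameters $\theta$ of the three layers can be taken independent of $\Lambda$. So the gain $\Theta$ of one round is of order $\Lambda^{-1/2-\beta}$. Using (3.4) and $\beta>0.18$, we fix $\Lambda$ so large that
$$\Lambda^{-1/2-\alpha'}\le\Theta\le\Lambda^{-1/2-0.18},\qquad\Gamma\ge\Lambda^{0.18}.\tag{4.2}$$

### 4.3. Generations

Generation $g$ uses tokens with
$$h=h_g:=\lfloor8^{g/2}\rfloor+g,$$
and lasts $R_g:=21h_g+1$ rounds. Let $\mathcal Z_g$ be its set of final tokens.

We have $8h_{g-1}-h_{g+1}\ge7g-17$. Hence, for $g\ge g_0$, the initial tokens of generation $g+1$ are fewer than the elements of $\mathcal Z_{g-1}$. Match them with distinct elements of $\mathcal Z_{g-1}$. If $Z$ is matched with $t$, write $t=t(Z)$ and give $Z$ the class that $t$ has in the first round of its generation.

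Write each factor as $\ell_2\otimes\ell_2$, and call the two parts *registers*. Tokens of generation $g$ are written in register $g\bmod2$. Words of different generations, and the extra symbols introduced next, index distinct basis vectors. For products $e,e'$ in different registers, $e\cdot e'$ denotes their factorwise tensor product.

For a matched $Z\in\mathcal Z_{g-1}$ and a factor $l$, consider three symbols:

- at level 0, the $l$-th word of $Z$;
- at level 1, the token $Z$ itself;
- at level 2, the $l$-th word of $t(Z)$.

A vector $\lambda\in\{0,1,2\}^{24}$ of levels defines a product $e_Z^\lambda$ in the register of $Z$. Thus $e^0_Z=e_Z$ and $e_Z^{(2,\dots,2)}=e_{t(Z)}$. Let $\lambda[l,k]$ denote $\lambda$ with its $l$-th entry changed to $k$.

Let $\nu=(p,l,k)$, where $p$ is a class, $l$ is a factor and $k\in\{1,2\}$. Put $b^\nu_Z:=e_Z^{0[l,k]}$ if $Z$ has class $p$, and $b_Z^\nu:=0$ otherwise. For each $\nu$ we take two copies $(\nu,\pm)$ of the growth circuit. They share their amplifiers as in (3.3). For each pair of corresponding growth ports, we add a mixer having this pair as its outputs.

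*Start of generation $g$.* The inputs $v$ and $v^*$ of a mixer hold, respectively,
$$\rho_g\sum_t\sum_{Z\in\mathcal Z_{g-1}}e_t\cdot e_Z,\tag{4.3}$$
$$\rho_g\,\varepsilon_0\Gamma^{-R_g}\sum_t\sum_{Z\in\mathcal Z_{g-1}}e_t\cdot b^\nu_Z .\tag{4.4}$$
Here $t$ runs over the initial tokens of generation $g$ in the class of the mixer's outputs.

*Growth.* The mixers act, and then the $R_g$ rounds are performed. In copy $(\nu,\pm)$ each term $e_t$ of 4.2 is replaced by
$$\sum_{Z\in\mathcal Z_{g-1}}e_t\cdot(e_Z\pm\varepsilon b^\nu_Z).$$
The blocks now carry the additional index $Z$. They are separated by the two columns that do not contain $l$. Each round multiplies $\varepsilon$ by $\Gamma$, so at the exit $\varepsilon=\varepsilon_0$.

*Relabelling.* For each $(\nu,\pm)$ we merge the exit ports, and then we apply separators. Put
$$B_p(\lambda):=\sum_{Z'\in\mathcal Z_g}\sum_Ze_{Z'}\cdot e^\lambda_Z ,$$
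where $Z$ runs over class $p$ if $\lambda\ne0$, and over all of $\mathcal Z_{g-1}$ if $\lambda=0$. Up to a common factor, we now have $B_p(0)$ and all $B_p(0[l,k])$.

Let $0=\lambda^0,\lambda^1,\dots,\lambda^{48}=(2,\dots,2)$ be obtained by raising the entries one at a time, first all to level 1 and then all to level 2. Suppose that we have $B_p(\lambda^n[l,k])$ for all $l$ and all $k\ge\lambda^n_l$. Let $l_0$ be the entry raised next.

For $l\ne l_0$ and $k>\lambda^n_l$, a crossover with inputs
$$B_p(\lambda^n),\qquad B_p(\lambda^{n+1}),\qquad B_p(\lambda^n[l,k])$$
produces $B_p(\lambda^{n+1}[l,k])$. The other tensors needed at stage $n+1$ are already available.

The blocks, indexed by $(Z',Z)$, are separated. For $n<24$, the two columns not containing $l$ use only levels 0 and 1, so each of them determines $Z$. For $n\ge24$, all factors use only levels 1 and 2. Every column then determines $t(Z)$, whose type is fixed, and hence determines $Z$. Every column also determines $Z'$.

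Copy modules between the crossover layers supply the required duplicates and discard what is no longer needed. Copy modules inside these layers carry the other tensors along. Thus finitely many layers, independent of $g$, deliver $B_p(2,\dots,2)$ to the input $v$ of every mixer of class $p$. This is (4.3) for generation $g+1$, with
$$\rho_{g+1}=\theta_*\Theta^{R_g}\rho_g .\tag{4.5}$$
Here $\theta_*\in(0,1)$ is the total gain of the layers outside the growth rounds.

We have described one finite circuit that serves all generations. Fix $\varepsilon_0$ and $\delta$ for it by Lemma 3.1, and put $\rho_{g_0}:=1$. Let the initial state $X_0$ consist of the tensors (4.3) for $g=g_0$, together with the tensors (4.4) for all $g\ge g_0$.

The tensors (4.4) of future generations form the term $X^*$ in Lemma 3.1. Their blocks are separated from each other, and from those of the current mixer runs, by the columns not containing $l$. By (3.1), the tensor of generation $g$ has $\|\cdot\|_\Pi$-norm at most $\rho_g$. By (M3), applied to the layer that produces (4.3), we have $\rho_g<\eta c$ for every earlier value $c$. Lemma 3.1 therefore gives an infinite sequence of $\delta$-strict steps starting from $X_0$.

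### 4.4. Estimates

Let $S_g:=\sum_{g_0\le i\le g}R_i$. Since $h_{i+2}=8h_i+O(i)$, telescoping gives
$$S_{g-1}=3h_g+24h_{g-1}+O(g^2),\qquad S_g/S_{g-1}\to\sqrt8 .\tag{4.6}$$

By (4.1) and (4.6), the tensors (4.4) of generation $g$ have at most $\Lambda^{S_{g-1}+O(g^2)}$ terms in total. By (4.2) and (4.5), the sum of their coefficients is at most
$$\Lambda^{S_{g-1}+O(g^2)}\,\Theta^{S_{g-1}}\,\Gamma^{-R_g}\le\Lambda^{\frac12S_{g-1}-0.18S_g+O(g^2)} .$$
Since $0.18\sqrt8>1/2$, these numbers are summable in $g$.

Take $\Phi$ from Theorem 1.3, and put $f:=(\Phi\otimes I)X_0$. We identify the 27 factors with subspaces of $L_2[0,1]$, which does not change $\|\cdot\|_\Pi$. The images under $\Phi$ of the finitely many ports have finite nuclear norm. Hence $|f|_{\mathcal A_1(\Pi_{27})}<\infty$. By Theorem 1.3, a realization of the PGA for $f$ passes through the images of all our states, using at least one step for each strict step.

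Number the rounds consecutively by $s$. If round $s$ is round $j$ of generation $g$, then $g=O(\log s)$. By (4.6),
$$j+24h_{g-1}=s+O(g^2).$$
By (4.1), at the start of this round the state contains $\Lambda^{s+o(s)}$ orthogonal terms, each of norm at least $\theta_*^{\,g}\Theta^{s}$. By (4.2) its norm is therefore at least $\Lambda^{-\alpha's-o(s)}$. The round takes at least $\Lambda^{s-o(s)}$ steps, since each block requires at least one.

So the $m$-th greedy step occurs no later than round $(1+o(1))\log_\Lambda m$. The norms of the residuals do not increase, and hence
$$\|f-G_m(f,\Pi_{27})\|\ge m^{-\alpha'-o(1)} .$$
Since $\alpha'<\alpha$ and no residual vanishes, Theorem 1.1 follows. $\square$

**Remark 4.1.** The number $27=3+3\cdot8$ comes from the three factors in Theorem 1.3 and from the inequality $\alpha_*\sqrt8>1/2$. Some restriction on $d$ is necessary, as the case $d=2$ shows, but we do not claim that 27 is the least possible value. The construction also uses a particular order among tied maximizers. We do not prove the lower estimate for every realization.
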